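# Optimal direct bounds from Monte Carlo Rademacher Averages: the price is half of the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the supremum deviation of a class of functions can be bounded from its Monte Carlo Empirical Rademacher Average (MCERA). The available variance-dependent bounds compose several concentration inequalities, and their error terms grow with the Rademacher average. We show that the excess of the supremum deviation over twice the Empirical Rademacher Average obeys the Chernoff bound of a single function on half of the sample. We then construct classes proving that the fraction one half is optimal.

For $n\ge2$ Monte Carlo trials we obtain a direct bound with variance factor $2\tau+v/(n-1)$, where $\tau$ is the largest variance and $v$ bounds an empirical wimpy variance. For every $n\ge 2$ our classes attain this factor at a suitable ratio $v/\tau$. They also determine the optimal factor asymptotically as $v/\tau\to\infty$, uniformly in $n$, and show that the coefficient $2$ of $\tau$ persists however many trials are used.

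## 1 Introduction

Rademacher averages give data-dependent bounds on the largest error of the empirical means of a class of functions, called the *Supremum Deviation* (SD) (Koltchinskii, 2001; Bartlett et al., 2002; Bartlett and Mendelson, 2002). In practice one draws $n$ vectors of random signs and computes the *$n$-Monte Carlo Empirical Rademacher Average* ($n$-MCERA). The SD is then bounded by twice the $n$-MCERA plus an error term.

The usual analysis has three steps. It passes from the $n$-MCERA to the *Empirical Rademacher Average* (ERA), from the ERA to its expectation, and from there to the SD through symmetrization and the inequality of Bousquet (2002). Pellegrina (2020) made the first step depend on the empirical wimpy variance, and merged the first two steps when $n=1$. That paper proposes, as a further problem, to obtain variance-dependent bounds that reach the SD directly and allow $n>1$.

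Later work sharpened the steps but kept the composition (Cousins et al., 2021; Pellegrina and Vandin, 2021). The direct bounds of De Stefani and Upfal (2019) and of Pellegrina et al. (2020) depend on the range of the functions and not on their variance. We know of no lower bound on the error term beyond the one given by a single function.

The composed bounds contain terms of order $\sqrt{\hat R\ln(1/\delta)/m}$, where $\hat R$ is the Rademacher average and $m$ is the sample size. These terms account for the fluctuations of the SD and of the ERA separately. Since both are computed on the same sample, one may hope that the fluctuations cancel and leave only the Bernstein error term of a single function.

**Our contributions.** We show that the terms in $\hat R$ can be removed, and that the exact price is a factor $2$ in the variance.

In Section 5 we prove direct bounds for every $n$. For the ERA, the error term is that of one function evaluated on $m/2$ points.

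Section 6 contains our main results, the matching lower bounds. We construct finite classes for which the effective sample size $m/2$ cannot be increased. This holds in the large deviation regime, for every finitely supported marginal law (Theorem 4), and in the Gaussian regime (Theorem 5). The same classes give the optimal variance factor of the $n$-MCERA exactly at one ratio $v/\tau$ for each $n\ge2$, and within a factor $1+O(\sqrt{\tau/v})$ for all $n$ and $v\ge\tau$ (Corollary 2). Section 7 compares the bounds numerically.

Several ingredients are borrowed. Splitting the sample in two underlies the maximum discrepancy of Bartlett et al. (2002). Bounding an average of dependent estimates by convexity is due to Hoeffding (1963), and Blum et al. (1999) applied it to hold-out estimates. It is folklore that classes able to memorize the sample make the factor $2$ of symmetrization tight. Our construction combines such a class with a threshold effect familiar from the random energy model (Derrida, 1981).

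## 2 Preliminaries

Let $\mathcal F$ be a finite class of functions from a domain $\mathcal X$ to an interval of length $c$. Our upper bounds extend to countable classes by taking limits. The sample $\mathcal S=(s_1,\dots,s_m)$ is drawn i.i.d. from a distribution $\mu$, and $\sigma$ is an independent $n\times m$ matrix of i.i.d. uniform signs. The SD and the $n$-MCERA are

$$
D\doteq\max_{f\in\mathcal F}\Big\{\frac1m\sum_{i=1}^m f(s_i)-\mathbb E[f]\Big\},\qquad
\hat R^n\doteq\frac1n\sum_{j=1}^n\max_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_{j,i}f(s_i).
$$

We denote the ERA by $\hat R^\infty\doteq\mathbb E_\sigma[\hat R^1]$. For $n=\infty$ we read $1/n=0$ and $n/(n-1)=1$.

Throughout, $\tau$ is an upper bound on $\max_f\mathrm{Var}(f)$, and $L\doteq\ln(1/\delta)$ for $\delta\in(0,1)$. The *empirical wimpy variance* and its shifted version are

$$
\hat\sigma^2\doteq\max_f\frac1m\sum_i f(s_i)^2,\qquad
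\hat w\doteq\max_f\frac1m\sum_i\big(f(s_i)+\mathbb E[f]\big)^2 .
$$

We have $\hat w\le(\hat\sigma+\max_f|\mathbb E[f]|)^2$, and $\hat w=\hat\sigma^2$ when all the means are zero. Finally, let

$$
\Lambda(\lambda)\doteq\max_f\ \ln\mathbb E\big[e^{\lambda(f-\mathbb E[f])}\big],\qquad
\Lambda^*(\varepsilon)\doteq\sup_{\lambda\ge0}\{\lambda\varepsilon-\Lambda(\lambda)\}.
$$

For a class with one function, Chernoff's bound reads $\Pr(D\ge\varepsilon)\le e^{-m\Lambda^*(\varepsilon)}$.

Replacing $(\mathcal F,\sigma)$ by $(-\mathcal F,-\sigma)$ preserves $\hat R^n$, $\tau$ and $\hat w$. Our upper bounds therefore apply to the negative SD as well, with $\Lambda$ computed for $-\mathcal F$.

## 3 Concentration Inequalities

We use the following standard facts (Boucheron et al., 2013, Chapters 2 and 6). If $\mathbb E[X]=0$, $X\le c$ and $\mathrm{Var}(X)\le\tau$, then

$$
\mathbb E[e^{\lambda X}]-1\le\frac{\tau\lambda^2}{2(1-c\lambda/3)},\qquad 0\le\lambda<3/c. \tag{1}
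$$

If $E$ is an event and $\mathbb E[e^{\lambda Y}\mathbf 1_E]\le\exp\big(\frac{w\lambda^2}{2(1-a\lambda)}\big)$ for $0\le\lambda<1/a$, then Markov's inequality gives

$$
\Pr\big(Y>\sqrt{2wL}+aL,\ E\big)\le\delta. \tag{2}
$$

If $g$ is a function of independent variables with bounded differences $c_i$, then for all real $\lambda$

$$
\ln\mathbb E\big[e^{\lambda(g-\mathbb E[g])}\big]\le\frac{\lambda^2}{8}\sum_ic_i^2. \tag{3}
$$

For arbitrary random variables $Y_k$ and nonnegative weights $\pi_k$ summing to one, Hölder's inequality gives

$$
\ln\mathbb E\big[e^{\sum_k\pi_kY_k}\big]\le\sum_k\pi_k\ln\mathbb E[e^{Y_k}]. \tag{4}
$$

We also use Cramér's theorem (Dembo and Zeitouni, 1998). Let $\xi$ be non-constant with finitely many values, and put

$$
\Lambda_\xi(\lambda)=\ln\mathbb E[e^{\lambda(\xi-\mathbb E[\xi])}],\qquad I(\varepsilon)=\sup_{\lambda\ge0}\{\lambda\varepsilon-\Lambda_\xi(\lambda)\}.
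$$

For $0<\varepsilon<\max\xi-\mathbb E[\xi]$, the supremum is attained at a unique $\lambda>0$, and $I$ is continuous and strictly increasing. The mean of $m$ independent copies of $\xi$ is at least $\mathbb E[\xi]+\varepsilon$ with probability $e^{-mI(\varepsilon)+o(m)}$.

## 4 Standard probabilistic bounds

The following composed bound refines the one obtained from Pellegrina (2020). We use it only for comparison.

**Theorem 1** (Pellegrina and Vandin, 2021, Theorem 4.2). *Let $\mathcal F$ take values in $[0,1]$, let $L'=\ln(4/\delta)$, and put*

$$
\tilde R=\hat R^n+\sqrt{\frac{4\hat\sigma^2L'}{nm}},\qquad
R=\tilde R+\frac{L'}m+\sqrt{\Big(\frac{L'}m\Big)^2+\frac{2L'\tilde R}m}.
$$

*With probability at least $1-\delta$, we have $D\le2R+\sqrt{2L'(\tau+4R)/m}+L'/(3m)$.*

To leading order in $L'/m$, the error term added to $2\hat R^n$ is

$$
\Big(\sqrt{\tau+4\hat R^n}+2\sqrt{\hat R^n}+\sqrt{8\hat\sigma^2/n}\Big)\sqrt{2L'/m}. \tag{5}
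$$

The inequality of Klein and Rio (2005) reduces the constant $8$ to $4$, at the cost of a further term in $\hat R^n$.

When only the range is used, the standard error term is $3c\sqrt{\ln(2/\delta)/(2m)}$. It holds for the ERA (Mohri et al., 2018), and also for $n=1$ if the values lie in $[-c/2,c/2]$ (Pellegrina et al., 2020).

## 5 New direct bounds to the Supremum Deviations

In this Section we bound the SD without passing through its expectation. All proofs are given in the Appendix.

### 5.1 The signs as a hold-out split

We use the points with positive sign to select a function, and the points with negative sign to test it. For $\sigma\in\{-1,1\}^m$, let $W=\{i:\sigma_i=-1\}$. Breaking ties by a fixed order on $\mathcal F$, define

$$
f_{\mathcal S}=\arg\max_f\sum_i\big(f(s_i)-\mathbb E[f]\big),\qquad
f_\sigma=\arg\max_f\Big\{\sum_{i\notin W}f(s_i)-|W|\,\mathbb E[f]\Big\}.
$$

Below, $\mathbb E[f_{\mathcal S}]$ and $\mathbb E[f_\sigma]$ denote the $\mu$-means of the selected functions.

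**Lemma 1.** *For every $\mathcal S$ and $\sigma$,*

$$
mD-2\max_f\sum_i\sigma_if(s_i)\le A(\sigma)+B(\sigma), \tag{6}
$$

*where*

$$
A(\sigma)\doteq-\sum_i\sigma_i\big(f_{\mathcal S}(s_i)+\mathbb E[f_{\mathcal S}]\big),\qquad
B(\sigma)\doteq2\sum_{i\in W}\big(f_\sigma(s_i)-\mathbb E[f_\sigma]\big).
$$

Each term is conditionally a sum of independent centred variables, because $f_{\mathcal S}$ does not depend on the signs and $f_\sigma$ does not depend on the points indexed by $W$.

### 5.2 New bounds from the ERA

Averaging over the signs removes $A$ and leaves an average of hold-out errors.

**Theorem 2.** *For $\lambda\ge0$, we have $\ln\mathbb E\big[e^{\lambda m(D-2\hat R^\infty)}\big]\le\frac m2\Lambda(2\lambda)$. Hence, for $\varepsilon>0$,*

$$
\Pr\big(D\ge2\hat R^\infty+\varepsilon\big)\le\exp\Big(-\frac m2\Lambda^*(\varepsilon)\Big), \tag{7}
$$

*and, with probability at least $1-\delta$,*

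$$
D\le2\hat R^\infty+\sqrt{\frac{4\tau L}m}+\frac{2cL}{3m}. \tag{8}
$$

The error term in (8) is Bernstein's for a sample of size $m/2$. It does not depend on the complexity of $\mathcal F$.

### 5.3 New bounds from the $n$-MCERA

**Theorem 3.** *Let $n<\infty$, $v>0$, and $0<k\le1$ with $k<n$. Then*

$$
\Pr\bigg(D>2\hat R^n+\sqrt{\Big(\frac{2\tau}k+\frac v{n-k}\Big)\frac{2L}m}+\frac{2cL}{3km}\ \text{ and }\ \hat w\le v\bigg)\le\delta. \tag{9}
$$

*Moreover, with probability at least $1-2\delta$,*

$$
D\le2\hat R^n+\sqrt{\frac{4\tau L}m}+\sqrt{\frac{2\hat wL}{nm}}+\frac{2cL}{3m}. \tag{10}
$$

For $n\ge2$, the choice $k=1$ gives the variance factor $2\tau+v/(n-1)$. Inequality (10) needs no advance bound on $\hat w$. By a union bound, empirical upper bounds on $\tau$ and on $\max_f|\mathbb E[f]|$, such as those of Pellegrina (2020), may be substituted in it.

We also obtain a bound that uses only the range.

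**Corollary 1.** *Let $1\le n\le\infty$, and let $\mathcal F$ take values in $[-c/2,c/2]$. With probability at least $1-\delta$,*

$$
D\le2\hat R^n+\sqrt{2+4/n}\;c\,\sqrt{L/(2m)} .
$$

*No constant smaller than $\sqrt{1+4/n}$ can replace $\sqrt{2+4/n}$.*

The constant $3$ of Section 4 thus becomes $\sqrt6$ for $n=1$ and $\sqrt2$ for the ERA.

## 6 New lower bounds

The half sample in Theorem 2 comes from the split in its proof. In this Section we show that no other proof can avoid it.

### 6.1 The construction

Let $\xi$ be a non-constant random variable with finitely many values in $[0,1]$. Fix $r\ge1$ and an integer $N\ge1$, and put

$$
p=\mathbb E[\xi],\qquad d=(r-1)p.
$$

A random point of the domain is a pair $(x,u)$. The vector $x=(x_1,\dots,x_N)$ consists of independent copies of $\xi$. The *label* $u$ is independent of $x$ and uniform on $\{1,\dots,m^3\}$. For each coordinate $\theta\le N$ and each set $T$ of exactly $m$ labels, define

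$$
f_{\theta,T}(x,u)\doteq x_\theta\big(1+(r-1)\mathbf 1\{u\in T\}\big)-p-d/m^2 .
$$

Call this class $\mathcal F(\xi,r,N,m)$. Its members have mean zero and take values in an interval of length $r$. They all have the same law, which tends to that of $\xi-p$ as $m\to\infty$.

For a sample $s_i=(x_i,u_i)$, write

$$
z_{i,\theta}=x_{i,\theta}-p,\qquad Z_\theta=\sum_iz_{i,\theta},\qquad
Y_\theta(\sigma)=(r-1)Z_\theta+(r+1)\sum_i\sigma_iz_{i,\theta}.
$$

**Lemma 2.** *The labels of the sample are distinct with probability at least $1-1/(2m)$, and in that case*

$$
mD\ge md+r\max_\theta Z_\theta-d/m. \tag{11}
$$

*For every sample and every $\sigma\in\{-1,1\}^m$,*

$$
2\max_f\sum_i\sigma_if(s_i)\le md+\max_\theta Y_\theta(\sigma)+d\Big(1-\frac2{m^2}\Big)\sum_i\sigma_i. \tag{12}
$$

The sets $T$ let the class memorize the sample, so that the leading terms $md$ cancel in $D-2\hat R^n$.

The role of the $N$ coordinates is as follows. A sample on which *some* coordinate has empirical mean $p+\varepsilon$ is about $N$ times more likely than one on which a given coordinate does. For large $r$, the maximum in (12) is decided by the roughly $m/2$ points with positive sign. While $N$ stays below about $e^{mI(\varepsilon)/2}$, no ordinary coordinate beats the exceptional one on these points. The ERA is then essentially the same as for $N=1$, although the deviation has become $N$ times more likely.

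### 6.2 The half-sample exponent is optimal

**Theorem 4.** *Let $\xi$ be as above, let $0<\varepsilon<\max\xi-p$, and let $\kappa>1/2$. There are $r>1$ and integers $N_m$ such that the classes $\mathcal F(\xi,r,N_m,m)$ satisfy $\Lambda^*(\varepsilon)\to I(\varepsilon)$ and, for all large $m$,*

$$
\Pr\big(D\ge2\hat R^\infty+\varepsilon\big)\ge\exp\big(-\kappa\,m\,I(\varepsilon)\big).
$$

Thus the factor $1/2$ in (7) cannot be increased for any such marginal law, at any such deviation level.

### 6.3 The optimal variance factor of the $n$-MCERA

For $r\ge1$, define

$$
\overline\phi_n(r)\doteq\inf_{0<k\le1,\ k<n}\Big\{\frac2k+\frac{r^2}{n-k}\Big\},
$$

$$
\underline\phi_n(r)\doteq1+\frac{(r+1)^2}n+\frac n{n-1}\Big(\frac{r-1}{r+1}-\frac{r+1}n\Big)_+^2 .
$$

The last term is $0$ for $n=1$. With $r=\sqrt{v/\tau}$, the best variance factor in Section 5 is $\tau\overline\phi_n(r)$.

**Theorem 5.** *Let $1\le n\le\infty$, $0<\tau\le v$, $r=\sqrt{v/\tau}$, and $0<\Phi<\tau\underline\phi_n(r)$. There is $c>0$ for which the following holds for every small enough $\delta$ and every $m\ge m_0(\delta)$. There are a number $\rho$ and a finite class of functions, with mean zero, variance at most $\tau$, and values in an interval of length $c$, such that*

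$$
\Pr\Big(\hat\sigma^2\le v,\quad\hat R^n\le\rho,\quad D\ge2\rho+\sqrt{2\Phi L/m}\Big)>\delta .
$$

This constrains bounds of any shape. If $b$ is nondecreasing and $\Pr(D>b(\hat R^n),\ \hat\sigma^2\le v)\le\delta$ for all such classes, then $b(\rho)\ge2\rho+\sqrt{2\Phi L/m}$.

**Definition 1.** A number $\Phi$ is *admissible* for $(n,\tau,v)$ if for every $c$ there is $C\ge1$ such that

$$
\Pr\bigg(D>2\hat R^n+\sqrt{\frac{2\Phi\ln(C/\delta)}m}+\frac{C\ln(C/\delta)}m\ \text{ and }\ \hat w\le v\bigg)\le\delta
$$

for all $m$, $\delta$, $\mu$, and all finite classes with range length $c$ and variances at most $\tau$. We denote the infimum of the admissible numbers by $\Phi_n(\tau,v)$.

**Corollary 2.** *For $1\le n\le\infty$, $0<\tau\le v$ and $r=\sqrt{v/\tau}$,*

$$
\max\Big\{\frac12,\frac{r-1}{r+1}\Big\}\,\overline\phi_n(r)\ \le\ \underline\phi_n(r)\ \le\ \frac{\Phi_n(\tau,v)}\tau\ \le\ \overline\phi_n(r).
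$$

*In particular:*

1. *For $2\le n<\infty$ and $v=(n-1)^2\tau$, we have $\Phi_n(\tau,v)=2\tau+v/(n-1)$.*
2. *For the ERA, $\sup_v\Phi_\infty(\tau,v)=2\tau$.*
3. *If $a\tau+b_nv$ is admissible for all $n<\infty$ and all $\tau\le v$, with $b_n\to0$, then $a\ge2$.*

By the first item, neither coefficient of $2\tau+v/(n-1)$ can be lowered without raising the other. The third item shows that the coefficient $1$ of $\tau$ in Bousquet's inequality cannot be kept once the terms in $\hat R^n$ are removed from (5).

## 7 Numerical comparison

The table gives the leading error terms in units of $\sqrt{2\tau L/m}$. We set $c=1$ and $\hat\sigma^2=\hat w=v=r^2\tau$. We take $\hat R^n=r(r-1)\tau/2$, its limiting value on the classes of Theorem 5 when they are rescaled to range $1$ and $p\to0$. We ignore the difference between $L'$ and $L$, which favours (5).

| | | $n=1$ | $n=2$ | $n=10$ | $n=100$ | $n=\infty$ |
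|---|---|---|---|---|---|---|
| $r=1$ | composed bound (5) | 3.83 | 3.00 | 1.89 | 1.28 | 1.00 |
| | new upper bound | 2.41 | 1.73 | 1.45 | 1.42 | 1.41 |
| | new lower bound | 2.24 | 1.73 | 1.18 | 1.02 | 1.00 |
| $r=10$ | composed bound (5) | 55.15 | 46.87 | 35.81 | 29.70 | 26.87 |
| | new upper bound | 11.41 | 8.07 | 3.62 | 1.73 | 1.41 |
| | new lower bound | 11.05 | 7.84 | 3.62 | 1.65 | 1.29 |

As $r$ grows, the ratio of our two bounds tends to $1$. For large $n$, the composed error term exceeds them by an unbounded factor.

The composed bound remains better when $\hat R^n$ is much smaller than $\tau$ and $n$ is large. For the ERA, our leading term is the smaller one exactly when $\hat R^\infty>\tau/32$. For $r=1$ it is the smaller one for all $n\le44$, whatever the value of $\hat R^n$.

## 8 Conclusions

We proved direct variance-dependent bounds on the SD for any number of Monte Carlo trials, and constructed classes that show how far such bounds can go. After subtracting twice the ERA, the worst class behaves like a single function observed on half of the sample.

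Two gaps remain. For general finite $v/\tau$ we have determined $\Phi_n(\tau,v)$ only within the factor of Corollary 2. For example, $5\le\Phi_1(\tau,\tau)/\tau\le3+2\sqrt2$. In addition, our extremal classes have a range much larger than their standard deviation. They therefore do not settle the constant in Corollary 1, nor whether the factor $2$ is needed for binary classes.

## A Missing proofs

### A.1 Proof of Lemma 1

Let $G(f)=\sum_{i\notin W}f(s_i)-|W|\,\mathbb E[f]$. Since $f_\sigma$ maximizes $G$,

$$
2\sum_i\sigma_if_\sigma(s_i)=2G(f_\sigma)-B(\sigma)\ge2G(f_{\mathcal S})-B(\sigma).
$$

Moreover,

$$
2G(f_{\mathcal S})=\sum_i(1+\sigma_i)f_{\mathcal S}(s_i)-\sum_i(1-\sigma_i)\mathbb E[f_{\mathcal S}]=mD-A(\sigma).
$$

Together these give (6). ∎

### A.2 Proof of Theorem 2

Fix $\sigma$ and condition on $(s_i)_{i\notin W}$. This fixes $f_\sigma$, and the remaining points are still i.i.d. Hence, for $\lambda\ge0$,

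$$
\mathbb E_{\mathcal S}\big[e^{\lambda B(\sigma)}\big]\le e^{|W|\Lambda(2\lambda)}. \tag{13}
$$

Since $\mathbb E_\sigma[A(\sigma)]=0$, averaging (6) gives $m(D-2\hat R^\infty)\le\mathbb E_\sigma[B(\sigma)]$. We apply (4) with uniform weights on the $2^m$ sign vectors, and then (13):

$$
\ln\mathbb E_{\mathcal S}\big[e^{\lambda\mathbb E_\sigma[B(\sigma)]}\big]\le\mathbb E_\sigma\big[|W|\big]\,\Lambda(2\lambda)=\frac m2\Lambda(2\lambda).
$$

Markov's inequality bounds the probability in (7) by $\exp\big(-\frac m2(2\lambda\varepsilon-\Lambda(2\lambda))\big)$, and optimizing over $\lambda$ proves (7).

By (1), $\frac m2\Lambda(2\lambda)\le m\tau\lambda^2/(1-2c\lambda/3)$. Then (2), with $w=2m\tau$ and $a=2c/3$, gives (8). ∎

### A.3 Proof of Theorem 3

Let $Y=m(D-2\hat R^n)$. By Lemma 1, $Y\le\frac1n\sum_j\big(A(\sigma_j)+B(\sigma_j)\big)$, where $\sigma_j$ is the $j$-th row of the sign matrix. By (3),

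$$
\mathbb E_\sigma[e^{\lambda A}]\le e^{\lambda^2m\hat w/2}. \tag{14}
$$

Since $|W|$ is binomial, (13) and (1) give, for $0\le\lambda<3/(2c)$,

$$
\mathbb E_{\mathcal S,\sigma}[e^{\lambda B}]\le\Big(1+\frac{e^{\Lambda(2\lambda)}-1}2\Big)^m\le\exp\Big(\frac{m\tau\lambda^2}{1-2c\lambda/3}\Big). \tag{15}
$$

Given $\mathcal S$, the rows are i.i.d. Hölder's inequality with exponents $n/(n-k)$ and $n/k$ yields

$$
\mathbb E[e^{\lambda Y}\mid\mathcal S]\le\big(\mathbb E_\sigma[e^{\lambda(A+B)/n}]\big)^n\le\big(\mathbb E_\sigma[e^{\lambda A/(n-k)}]\big)^{n-k}\big(\mathbb E_\sigma[e^{\lambda B/k}]\big)^k .
$$

On $\{\hat w\le v\}$ we bound the first factor by (14). We then take the expectation over $\mathcal S$, using the concavity of $x\mapsto x^k$ and (15). For $0\le\lambda<3k/(2c)$, this gives

$$
\mathbb E\big[e^{\lambda Y}\mathbf 1\{\hat w\le v\}\big]\le\exp\Big(\frac{\lambda^2mv}{2(n-k)}+\frac{m\tau\lambda^2}{k(1-2c\lambda/(3k))}\Big).
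$$

Now (2), with $w=m(2\tau/k+v/(n-k))$ and $a=2c/(3k)$, proves (9).

For (10), inequality (14) and the conditional independence of the rows show that $\frac1n\sum_jA(\sigma_j)\le\sqrt{2m\hat wL/n}$ with probability at least $1-\delta$. By convexity, $\frac1n\sum_jB(\sigma_j)$ also satisfies the bound (15). By (2), it is at most $\sqrt{4m\tau L}+2cL/3$ with probability at least $1-\delta$. A union bound completes the proof. ∎

### A.4 Proof of Corollary 1

By (3), $\Lambda(\lambda)\le c^2\lambda^2/8$. For finite $n$ and fixed $\mathcal S$, the variable $2m(\hat R^\infty-\hat R^n)$ is centred and has bounded differences $2c/n$ in each of the $nm$ signs. We apply (3) conditionally, and then Theorem 2:

$$
\ln\mathbb E\big[e^{\lambda m(D-2\hat R^n)}\big]\le\frac{mc^2\lambda^2}{2n}+\frac{mc^2\lambda^2}4=\frac{mc^2\lambda^2}8\Big(2+\frac4n\Big).
$$

This also holds for $n=\infty$, and Markov's inequality gives the bound.

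For the last claim, let $\mathcal F$ consist of one function that is uniform on $\{-c/2,c/2\}$. By the central limit theorem, $\sqrt m(D-2\hat R^n)$ tends to a centred Gaussian with variance $(1+4/n)c^2/4$. Letting $m\to\infty$ and then $\delta\to0$ excludes any smaller constant. ∎

### A.5 Proof of Lemma 2

Some two labels coincide with probability at most $\binom m2/m^3\le1/(2m)$. If the labels are distinct, taking $T=\{u_1,\dots,u_m\}$ gives (11).

Since $x_{i,\theta}\ge0$, checking the two values of $\sigma_i$ shows that, for every $T$,

$$
2\sigma_if_{\theta,T}(s_i)\le\big((r-1)+(r+1)\sigma_i\big)x_{i,\theta}-2\sigma_i(p+d/m^2).
$$

The right-hand side equals $\big((r-1)+(r+1)\sigma_i\big)z_{i,\theta}+d+d(1-2/m^2)\sigma_i$. Summing over $i$ gives (12). ∎

### A.6 Proof of Theorem 4

By continuity of $I$, choose $0<\varepsilon_0<\varepsilon<\varepsilon_1<\max\xi-p$ with

$$
I(\varepsilon_1)-I(\varepsilon_0)/2<\kappa I(\varepsilon).
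$$

Choose $r$ with $(r-1)\varepsilon_1\ge r\varepsilon_0+2$, and let $N=N_m=\lceil e^{mI(\varepsilon_0)/2}\rceil$.

The members of the class are uniformly bounded, and their common law tends to that of $\xi-p$. Hence $\Lambda\to\Lambda_\xi$ uniformly on compact sets. The functions $\lambda\mapsto\lambda\varepsilon-\Lambda(\lambda)$ are concave and their limit has a unique finite maximizer, so $\Lambda^*(\varepsilon)\to I(\varepsilon)$.

*The ordinary coordinates.* Let $\lambda>0$ satisfy $I(\varepsilon_0)=\lambda\varepsilon_0-\Lambda_\xi(\lambda)$, and put

$$
K_\theta(\sigma)=\sum_{i:\sigma_i=1}z_{i,\theta}-\frac{m\varepsilon_0}2-\frac{\Lambda_\xi(\lambda)}{2\lambda}\sum_i\sigma_i,\qquad
O_\theta=\mathbb E_\sigma\big[K_\theta(\sigma)_+\big].
$$

There are $(m+\sum_i\sigma_i)/2$ positive signs. Therefore $\mathbb E_{\mathcal S}[e^{\lambda K_\theta(\sigma)}]=e^{-mI(\varepsilon_0)/2}$ for every $\sigma$. Since $y_+\le e^{\lambda y}/\lambda$, we obtain $(N-1)\,\mathbb E[O_\theta]\le1/\lambda$.

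*The event.* Let $E_\theta$ be the event that the labels are distinct and

$$
Z_\theta\ge m\varepsilon_1,\qquad Z_{\theta'}<m\varepsilon_1\ \text{ for all }\theta'\ne\theta,\qquad\sum_{\theta'\ne\theta}O_{\theta'}\le4/\lambda .
$$

These events are disjoint. The second condition fails with probability at most $Ne^{-mI(\varepsilon_1)}$, which tends to $0$. The third fails with probability at most $1/4$. The labels, the coordinate $\theta$, and the other coordinates are independent. By Cramér's theorem, for large $m$,

$$
\Pr\Big(\bigcup_\theta E_\theta\Big)\ge\frac N4\Pr(Z_1\ge m\varepsilon_1)\ge e^{-\kappa mI(\varepsilon)}.
$$

*The excess on $E_\theta$.* Let $\theta'\ne\theta$. Since $z_{i,\theta'}\ge-1$,

$$
Y_{\theta'}(\sigma)=2r\sum_{i:\sigma_i=1}z_{i,\theta'}-2\sum_{i:\sigma_i=-1}z_{i,\theta'}\le m(r\varepsilon_0+2)+\frac{r\Lambda_\xi(\lambda)}\lambda\Big|\sum_i\sigma_i\Big|+2rK_{\theta'}(\sigma)_+ .
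$$

On $E_\theta$, the choice of $r$ gives $m(r\varepsilon_0+2)\le(r-1)Z_\theta$. Including the coordinate $\theta$ itself, we get

$$
\max_{\theta'\le N}Y_{\theta'}(\sigma)\le(r-1)Z_\theta+(r+1)\Big|\sum_i\sigma_iz_{i,\theta}\Big|+\frac{r\Lambda_\xi(\lambda)}\lambda\Big|\sum_i\sigma_i\Big|+2r\sum_{\theta'\ne\theta}K_{\theta'}(\sigma)_+ .
$$

Each absolute value has $\sigma$-expectation at most $\sqrt m$, and the last term has $\sigma$-expectation at most $8r/\lambda$. Hence (12) gives

$$
2m\hat R^\infty\le md+(r-1)Z_\theta+O(\sqrt m),
$$

with a deterministic implied constant. By (11), on $E_\theta$ and for large $m$,

$$
m(D-2\hat R^\infty)\ge Z_\theta-O(\sqrt m)\ge m\varepsilon_1-O(\sqrt m)\ge m\varepsilon. \qquad∎
$$

### A.7 Proof of Theorem 5

Write $\phi=\underline\phi_n(r)$. Choose $p\in(0,1/2)$ with $(1-2p)\tau\phi>\Phi$. Let $\xi$ be Bernoulli with mean $p$, let $\omega=\sqrt{p(1-p)}$, and define $\gamma>0$ by $\gamma^2\omega^2=(1-2p)\tau$. We use the class $\gamma\,\mathcal F(\xi,r,N,m)$, with range length $c=\gamma r$. The integer $N$ will depend on $\delta$ but not on $m$.

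*Step 1: parameters.* Put $q=(r-1)/(r+1)$ and

$$
\Delta=\frac n{n-1}\Big(q-\frac{r+1}n\Big)_+\in[0,1],
$$

with $\Delta=0$ for $n=1$. Then $\phi=1+(r+1)^2/n+(1-1/n)\Delta^2$. Define

$$
\alpha=1+q\Delta,\qquad\beta=\frac{r+1-\Delta}n,\qquad h=\Delta\sqrt{1+q^2},\qquad\ell=(r-1)\alpha-(r+1)\beta .
$$

Expanding, and using $\Delta\,(q-(r+1)/n)=(1-1/n)\Delta^2$, we find

$$
r\alpha-\ell=\phi,\qquad\alpha^2+n\beta^2-h^2=\phi, \tag{16}
$$

where $n\beta^2$ is read as $0$ for $n=\infty$. We have $h\le\alpha$, because $\Delta\le1$. If $h>0$, then

$$
\ell=(r+1)(1+q^2)\Delta=h\sqrt{2(r^2+1)}.
$$

*Step 2: a Gaussian estimate.* For $t>0$, let $N=\lceil e^{h^2t^2/2}/4\rceil$. Let $G_\theta$, $G_{j,\theta}$ and $H_j$ be independent standard Gaussians. For finite $n$, let $\mathrm{Av}$ denote the average over $j\le n$. For $n=\infty$, let it denote the conditional expectation of the term $j=1$ given $(G_\theta)_\theta$. Put

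$$
V_{j,\theta}=(r-1)G_\theta+(r+1)G_{j,\theta},\qquad O_\theta=\mathrm{Av}\,(V_{j,\theta}-\ell t)_+,
$$

$$
X=r\max_\theta G_\theta,\qquad Y=\mathrm{Av}\max_\theta V_{j,\theta}+\frac d\omega\,\mathrm{Av}\,H_j .
$$

Let $E_\theta$ be the intersection of three independent events:

- **(a)** $\alpha t\le G_\theta\le\alpha t+1$ and, if $n<\infty$, $G_{j,\theta}\le-\beta t$ for all $j$;
- **(b)** $G_{\theta'}<\alpha t$ for all $\theta'\ne\theta$, and $\sum_{\theta'\ne\theta}O_{\theta'}\le2r$;
- **(c)** $\mathrm{Av}\,H_j\le0$.

As $t\to\infty$, event (a) has probability $\exp(-(\alpha^2+n\beta^2)t^2/2-o(t^2))$. Event (c) has probability at least $1/2$.

If $h=0$, then $N=1$ and (b) is vacuous. Suppose $h>0$. The variable $V_{j,\theta'}$ has standard deviation $\sqrt{2(r^2+1)}\le2r$, and $\ell t$ equals $ht$ standard deviations. Hence $\mathbb E[O_{\theta'}]\le2re^{-h^2t^2/2}$. Also $\Pr(G_{\theta'}\ge\alpha t)\le e^{-h^2t^2/2}$. Since $N-1\le e^{h^2t^2/2}/4$, each of the two conditions in (b) fails with probability at most $1/4$. So (b) has probability at least $1/2$.

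On (a) we have $O_\theta\le2r$. Indeed, for finite $n$ every $V_{j,\theta}$ is at most $\ell t+r-1$. For $n=\infty$ we have $\beta=0$, and so $O_\theta\le r-1+(r+1)\mathbb E[(G_{1,\theta})_+]$.

Therefore, on $E_\theta$,

$$
X\ge r\alpha t,\qquad Y\le\ell t+\sum_{\theta'\le N}O_{\theta'}\le\ell t+4r .
$$

The $N$ events $E_\theta$ are disjoint, so (16) gives

$$
\Pr\big(X\ge r\alpha t,\ Y\le\ell t+4r\big)\ge\exp\big(-\phi t^2/2-o(t^2)\big). \tag{17}
$$

Given $\delta$, define $t$ by $\gamma\omega(\phi t-4r-2)=\sqrt{2\Phi L}$. As $\delta\to0$, the ratio of $L$ to $\phi t^2/2$ tends to $\gamma^2\omega^2\phi/\Phi>1$. The probability in (17) thus exceeds $\delta$ for all small enough $\delta$. Fix such a $\delta$, which also fixes $t$ and $N$.

*Step 3: the limit $m\to\infty$.* Write the right-hand side of (11) as $md+\omega\sqrt m\,X_m$. Write the average of the right-hand side of (12) over the $n$ rows, or its $\sigma$-expectation if $n=\infty$, as $md+\omega\sqrt m\,Y_m$. We claim that $(X_m,Y_m)$ converges in law to $(X,Y)$.

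For finite $n$, the vectors $(z_{i,\theta}/\omega,\ \sigma_{j,i}z_{i,\theta}/\omega,\ \sigma_{j,i})_{j,\theta}$ are i.i.d. in $i$ and centred, with identity covariance. The claim follows from the central limit theorem.

For $n=\infty$, realize the $x_i$ as one infinite i.i.d. sequence, and consider the conditional law, given this sequence, of

$$
\Big(\frac1{\omega\sqrt m}\sum_i\sigma_iz_{i,\theta}\Big)_{\theta\le N}.
$$

Almost surely its covariance tends to the identity, and the summands are uniformly $O(m^{-1/2})$. By Lindeberg's theorem it tends to the standard Gaussian law. Since the second moments are bounded, the convergence also holds in Wasserstein distance $W_1$. The maximum defining $Y_m$ is $(r+1)$-Lipschitz in this vector, uniformly in $(Z_\theta)_\theta$. Replacing the vector by a Gaussian one therefore changes $Y_m$ by $o(1)$ almost surely. The result is a fixed continuous function of $(Z_\theta/(\omega\sqrt m))_\theta$, and the central limit theorem proves the claim.

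We apply the portmanteau theorem to the open set $\{X>r\alpha t-1,\ Y<\ell t+4r+1\}$. For the scaled class, define $\rho$ by

$$
2\rho=\gamma d+\frac{\gamma\omega(\ell t+4r+1)}{\sqrt m}.
$$

By Lemma 2, (16), (17) and the definition of $t$,

$$
\liminf_{m\to\infty}\ \Pr\Big(\hat R^n\le\rho,\ D\ge2\rho+\sqrt{2\Phi L/m}\Big)>\delta .
$$

It remains to check the variances. The common variance of the functions tends to $\gamma^2\omega^2<\tau$. For large $m$,

$$
\hat\sigma^2\le\gamma^2\max_\theta\frac1m\sum_i\big(rx_{i,\theta}-p-d/m^2\big)^2 .
$$

Since $N$ is fixed, the right-hand side tends in probability to

$$
\gamma^2(r^2\omega^2+d^2)\le\gamma^2r^2p=\frac{1-2p}{1-p}\,v<v .
$$

Hence $\hat\sigma^2\le v$ with probability tending to one, which completes the proof. ∎

### A.8 Proof of Corollary 2

Theorems 2 and 3 give $\Phi_n(\tau,v)\le\tau\overline\phi_n(r)$.

Suppose that some $\Phi'<\tau\underline\phi_n(r)$ were admissible. Take $\Phi$ strictly between these two numbers, the constant $c$ of Theorem 5, and the corresponding $C$ of Definition 1. For small $\delta$ we have $\Phi'\ln(C/\delta)<\Phi L$. For large $m$, the error term of Definition 1 is then smaller than $\sqrt{2\Phi L/m}$. This contradicts Theorem 5, whose classes have $\hat w=\hat\sigma^2$.

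We now compare $\underline\phi_n$ with $\overline\phi_n$. Let $q=(r-1)/(r+1)$.

If $r+1\le n$, put $y=1-(r+1)/n$, so that $0\le y\le1-1/n$. The choice $k=1$ gives

$$
\overline\phi_n(r)\le U\doteq2+\frac{r^2}{n-1}=1+\frac{(r+1)^2}n+\frac n{n-1}\,y^2 .
$$

Therefore

$$
U-\underline\phi_n(r)=\frac n{n-1}\Big(y^2-\big(y-(1-q)\big)_+^2\Big)\le\min\{1,\,2(1-q)\}.
$$

Since $U\ge2$, this yields $\underline\phi_n(r)\ge\max\{1/2,q\}\,U$.

If $r+1>n$, the choice $k=n/(r+1)$ gives

$$
\overline\phi_n(r)\le\frac{(r+1)(r+2)}n\le\frac{r+2}{r+1}\,\underline\phi_n(r),
$$

and $(r+1)/(r+2)\ge\max\{1/2,q\}$.

Item 1 is the case $y=0$, in which $\underline\phi_n(r)=U$. Item 2 follows from $\underline\phi_\infty(r)=1+q^2$ and $\overline\phi_\infty(r)=2$. For item 3, let first $n\to\infty$ and then $r\to\infty$ in $a+b_nr^2\ge\underline\phi_n(r)$. ∎

## References

Bartlett, P. L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48:85–113.

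Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. In *COLT*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

Cousins, C., Wohlgemuth, C., and Riondato, M. (2021). Bavarian: betweenness centrality approximation with variance-aware Rademacher averages. In *KDD*.

De Stefani, L. and Upfal, E. (2019). A Rademacher complexity based method for controlling power and confidence level in adaptive statistical analysis. In *IEEE DSAA*.

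Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer, 2nd edition.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*. MIT Press, 2nd edition.

Pellegrina, L. (2020). Sharper convergence bounds of Monte Carlo Rademacher Averages through self-bounding functions. arXiv:2010.12103.

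Pellegrina, L., Cousins, C., Vandin, F., and Riondato, M. (2020). MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In *KDD*. arXiv:2006.09085.

Pellegrina, L. and Vandin, F. (2021). SILVAN: estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462.
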